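# Directed mixed membership networks with unequal numbers of communities: identifiability and a sharp overlap threshold at bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study directed networks in which both row and column nodes have mixed memberships and heterogeneous degrees. The numbers of row and column communities are unknown and may differ. Let $d$ be the rank of the connectivity matrix $P$ and $m$ the expected number of edges. We show that there is a threshold at $d$ communities per node.

Below the threshold, a generic model is identifiable under a counting condition on the overlaps, which is necessary up to one unit. No pure nodes are needed. A polynomial-time algorithm finds both numbers of communities, estimates $P$ at the optimal rate $m^{-1/2}$, and has node-wise error bounds without logarithms or degree ratios. This holds at bounded average degree, with no parametric model for the memberships. If degrees are informative, it holds at every positive average degree.

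Once a single overlap of $d$ communities is allowed, no estimator of $P$ attains any polynomial rate at bounded degree, even if a positive fraction of the nodes are pure.

## 1 Introduction

The mixed membership stochastic blockmodel of Airoldi et al. (2008) describes networks whose nodes take part in several communities. Most of its theory, with or without degree correction, follows one plan: locate each node in a simplex or a cone, then find the corners from the pure nodes (Mao et al., 2021; Jin et al., 2024). Ke and Wang (2022) obtain membership rates that are optimal up to logarithms under severe degree heterogeneity. Noskov and Panov (2023) estimate the connectivity matrix at nearly the parametric rate when degrees grow polynomially and pure nodes are plentiful. These methods need growing degrees, because they must locate individual nodes accurately. Anandkumar et al. (2014) and Hopkins and Steurer (2017) replace pure nodes by a Dirichlet law. Abbe et al. (2023) estimate low-rank graphons consistently at constant degree, above a spectral threshold.

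Directed networks bring two further difficulties. Senders and receivers have their own degree parameters, and they may form different numbers $K_r$ and $K_c$ of communities. Rohe et al. (2016) allow both features when communities do not overlap. Qing (2021b) allows unequal numbers when only one side overlaps. The DiDCMM model of Qing (2021a), which is our starting point, has overlap on both sides. It requires pure nodes, a known $K_r=K_c$, and degree heterogeneity on one side only. That paper argues that two-sided heterogeneity obstructs identifiability, and it leaves unequal and unknown numbers of communities open.

We remove these restrictions together, by limiting how many communities a node belongs to. Our results are as follows.

(i) We give a combinatorial condition for identifiability with arbitrary $K_r$ and $K_c$, two-sided degree heterogeneity and no pure nodes. A converse leaves only one boundary case, in which uniqueness can fail (Proposition 2.2 and Section 5).

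(ii) When every node belongs to fewer than $d=\operatorname{rank}(P)$ communities, we recover $K_r$ and $K_c$ and estimate $P$ with error $O(m^{-1/2})$, even at bounded average degree (Theorem 4.6). This rate could not be improved if all memberships were known. To our knowledge, no polynomial rate was known at bounded degree for mixed memberships of unspecified distribution, even with $K_r=K_c$ and equal degrees.

(iii) The bound on the overlap is sharp. With $d$ communities per node, the error at bounded degree is at least $m^{-o(1)}$. Under DiDCMM it is at least of order $(\log\log m/\log m)^2$, even with a positive fraction of pure nodes (Theorem 4.8).

Several ingredients come from elsewhere.

- Identifying sparse factorizations through their subspaces goes back to Georgiev et al. (2005); see also Sitharam et al. (2014) and Cohen and Gillis (2019). The result closest to (i) is by Garfinkle and Hillar (2019). They require the union of any two supports to index independent columns, which we do not.
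- We use the intersection formula of Brakensiek et al. (2023), and the notion of an irreducible intersection from De Concini and Procesi (1995).
- Fitting subspaces by vanishing polynomials is due to Vidal et al. (2005). González-Sanz et al. (2025) debias such fits for independent points in a fixed dimension with known Gaussian noise. In a network, the coordinates are not given and the noise depends on the unknown parameters.
- The use of the cut norm at bounded degree follows Guédon and Vershynin (2016). Our lower bound uses moment matching, as in Wu and Yang (2016).

Section 2 presents the model, Section 3 the algorithm, and Section 4 the upper and lower bounds. Section 5 gives examples and Section 6 concludes. The appendices contain the proofs.

***Notations.*** A prime denotes transposition, $\sigma_d$ the $d$-th largest singular value, and $\mathbf 1$ a vector of ones. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For a subspace $E$, $Q(E)$ is the orthogonal projector onto $E^\perp$. We set $\|M\|_{\infty\to1}=\max s'Mt$, the maximum being over sign vectors $s,t$. The positive constants $c,C$ may change from line to line.

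## 2 The two-sided degree corrected mixed membership model

There are $n_r$ row nodes and $n_c$ column nodes, and $n=n_r+n_c$. The rows $\pi_i'$ of $\Pi_r\in\mathbb R^{n_r\times K_r}$ and $\gamma_j'$ of $\Pi_c\in\mathbb R^{n_c\times K_c}$ are probability vectors, and no community is empty. The nonnegative $K_r\times K_c$ matrix $P$ has columns $p_l$, rank $d\ge2$, and no zero row or column.

**Definition 2.1.** The entries of $A\in\{0,1\}^{n_r\times n_c}$ are independent, and
$$\mathbb EA=\Omega=\Theta_r\Pi_rP\Pi_c'\Theta_c,\tag{1}$$
where $\Theta_r$ and $\Theta_c$ are positive diagonal matrices.

DiDCMM is the case $K_r=K_c=d$ and $\Theta_c=I$. In (1), a rescaling of the rows and columns of $P$ can be absorbed by the other factors. Let $a=\Omega\mathbf 1$ and $b=\Omega'\mathbf 1$ be the expected degrees, and let $m=\mathbf 1'\Omega\mathbf 1$. Exactly one rescaled parameter satisfies
$$\Omega_{ij}=\frac{a_ib_j}{m}\,\pi_i'P\gamma_j,\qquad P\bar\gamma=\mathbf 1,\qquad P'\bar\pi=\mathbf 1,\tag{2}$$
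where $\bar\pi=\sum_ia_i\pi_i/m$ and $\bar\gamma=\sum_jb_j\gamma_j/m$ (Appendix A.1). We use this normalization throughout. It places no restriction on $\Omega$. It makes $\gamma_j(l)$ the expected share of the edges of $j$ that are due to community $l$, in the spirit of Ball et al. (2011).

A unit diagonal would not serve this purpose, because it depends on how row and column communities are paired. For example, swap the column labels of $\begin{pmatrix}1&p\\q&1\end{pmatrix}$ and restore the unit diagonal by rescaling the rows. Then $\pi_i$ becomes a multiple of $(p\pi_i(1),q\pi_i(2))$.

We state our conditions for the columns; those for the rows follow by transposition. A *face* is an inclusion-maximal set among the supports of the $\gamma_j$. Let $\mathcal H_c$ be the family of faces, and $\mathcal H_c(l)$ the faces containing $l$. For a nonempty $\mathcal G\subseteq\mathcal H_c$, put
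$$L_S=\operatorname{span}(p_l:l\in S),\qquad \rho(\mathcal G)=d-\dim\bigcap_{S\in\mathcal G}L_S .$$
The *cost* of a partition $\mathcal G=\mathcal G_1\sqcup\dots\sqcup\mathcal G_q$ is $\sum_t\big(d-|\bigcap_{S\in\mathcal G_t}S|\big)$. Fix an integer $h\ge d$ and a number $\kappa\in(0,1)$.

- **(I1)** Every face has at most $d-1$ elements. Any $d$ columns of $P$ are independent. Each $\rho(\mathcal G)$ equals the least cost of a partition of $\mathcal G$.
- **(I2)** For every $l$, the faces in $\mathcal H_c(l)$ have intersection $\{l\}$. If $K_c>d$, every partition of $\mathcal H_c(l)$ into two or more blocks costs at least $d$.
- **(I3)** There are at most $h$ faces. For every face $S$ and all unit vectors $w_1,\dots,w_{2h}$ supported in $S$,
$$\frac1m\sum_{j:\ \operatorname{supp}\gamma_j\subseteq S}b_j\prod_{t=1}^{2h}(w_t'\gamma_j)^2\ge\kappa .$$

The last two parts of (I1) hold for generic $P$ of rank $d$. Indeed, Theorem 1.15 of Brakensiek et al. (2023) states that for a generic matrix with $d$ rows and sets of at most $d$ columns, the codimension of the intersection of their spans is the least cost.

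Condition (I3) says that the nodes of a face are not concentrated on a few hyperplanes. It holds, for instance, when on each face a fixed share of the edges goes to nodes whose weights are drawn from a fixed density. The density may live on a small ball far from the corners, so no node has to be even nearly pure.

Define the *margin* of node $j$ by
$$\Delta_j=\min\{\operatorname{dist}(P\gamma_j,L_S):S\in\mathcal H_c,\ |S\cup\operatorname{supp}\gamma_j|>d\},$$
with $\min\emptyset=\infty$. Under (I1), the margin is positive for almost all weights on any given support.

**Proposition 2.2 (Identifiability).**

(a) *Among parameters that satisfy $\operatorname{rank}\Omega=\operatorname{rank}P$ and (I1)–(I3) for the columns, $\Omega$ determines $K_c$, $\mathcal H_c$ and every $\gamma_j$ with $\Delta_j>0$, up to labels. If the conditions also hold for the rows, $\Omega$ determines $P$ up to labels.*

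(b) *Suppose that $P$ is entrywise positive and any $d$ of its columns are independent. Suppose also that the support of every $\gamma_j$ is a face, of size at most $d$. If some $\mathcal H_c(l)$ has a partition of cost at most $d-2$, then a continuum of matrices $\Pi_c$ with the same faces yields the same $\Omega$.*

If the first part of (I2) fails, the one-block partition costs at most $d-2$. Thus the only patterns covered by neither (a) nor (b) have $K_c>d$ and a partition into several blocks of cost exactly $d-1$.

## 3 Algorithm

We describe the method for known $\Omega$ first, and then for the observed $A$.

### 3.1 The Ideal Arrangement and the ideal algorithm

The vectors $P\gamma_j$ lie on the union of the subspaces $L_S$. We call this union the Ideal Arrangement. Its subspaces meet along the community directions, but they may also cross along other lines. The next lemma tells the two kinds of line apart.

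A *pencil* is a maximal family $\mathcal G\subseteq\mathcal H_c$ with $\rho(\mathcal G)=d-1$. It *splits* if $\mathcal G=\mathcal G_1\sqcup\mathcal G_2$ with both parts nonempty and $\rho(\mathcal G_1)+\rho(\mathcal G_2)=d-1$.

**Lemma 3.1.** *Assume (I1) and (I2). If there are exactly $d$ pencils, keep them all. Otherwise keep those that do not split. The pencils kept are exactly $\mathcal H_c(1),\dots,\mathcal H_c(K_c)$, and $\bigcap_{S\in\mathcal H_c(l)}L_S=\mathbb Rp_l$.*

To obtain coordinates, take a set $I_0$ of rows and a set $J_0$ of columns. Attach to their nodes vectors $u_i,v_j\in[-1,1]^d$, which we call *probes*. Put
$$F=\frac1m\sum_{i\in I_0}a_iu_i\pi_i',\qquad G=\frac1m\sum_{j\in J_0}b_jv_j\gamma_j',$$
$$B_c=FP,\qquad B_r=GP',\qquad T=FPG'.$$
If $B_c$ and $B_r$ have rank $d$, then $T$ is invertible and
$$P=B_r'T^{-1}B_c,\qquad (B_r\bar\pi)'T^{-1}B_c=\mathbf 1',\qquad \sum_{i\in I_0}\Omega_{ij}u_i=b_jB_c\gamma_j .\tag{3}$$
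These identities are exact. The probes therefore need not estimate anything consistently; they only need to give full rank.

Let $V_S=FL_S$, $y_j=B_c\gamma_j$ and $k=4h$. For weights $\omega_j>0$ and a list $\mathbf E=(E_1,\dots,E_q)$ of $1\le q\le h$ nonzero proper subspaces of $\mathbb R^d$, define
$$W=\frac1m\sum_{j\in J_0}\omega_jy_j^{\otimes k},\qquad \ell(W,\mathbf E)=\big\|\big(Q(E_1)\otimes\dots\otimes Q(E_q)\otimes I^{\otimes(k-q)}\big)W\big\|_F .\tag{4}$$
The list $(V_S)$ has loss zero whatever the weights are. This is why degree heterogeneity does no harm.

The *type* of a list records how many of its members have dimension $d-1,d-2,\dots,1$. Types are ordered lexicographically. The ideal algorithm finds a zero-loss list of smallest type and obtains the community directions from Lemma 3.1. It then uses (3) to recover their scales, the memberships and $P$.

### 3.2 The DiMSA algorithm

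We use one of two rules to produce probes for the rows of a block $M$ of $A$.

*Elimination rule.* Start with $M_0=M$, and let $e$ be the number of edges in $M$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors attaining an absolute positive fraction of $\|\cdot\|_{\infty\to1}$. At step $q$, apply it to $M_{q-1}$ to get $s_q,t_q$, and set $z_q=s_q'M_{q-1}t_q$. If $z_q\le e^{3/4}n^{1/4}$ or $q=h+1$, stop and return $u_i=(s_1(i),\dots,s_{q-1}(i))'$. Otherwise continue with
$$M_q=M_{q-1}-M_{q-1}t_qs_q'M_{q-1}/z_q .$$

*Degree rule.* Let $u_i$ list the indicators that row $i$ of $M$ has sum $0,1,\dots,d-1$. Here $d$ is estimated as the largest $q\le h$ for which the matrix $\hat T$ below, formed with $q$ indicators, has $\sigma_q(\hat T)>\tau$.

**Algorithm 1: Directed Mixed Subspace Arrangement (DiMSA).** The input is $A$ and $h$. If any step is undefined, the output is arbitrary.

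1. Let $\hat m=\mathbf 1'A\mathbf 1$ and $\tau=\hat m^{-1/4}$. Assign the rows to $I_0,I_1,I_2$ and the columns to $J_0,J_1,J_2$, independently and uniformly. Obtain probes $u,\tilde u,v,\tilde v$ from $A(I_0,J_1)$, $A(I_0,J_2)$, $A(I_1,J_0)'$ and $A(I_2,J_0)'$, respectively.

2. Set $\hat T=\hat m^{-1}\sum_{I_0\times J_0}A_{ij}u_iv_j'$. Define $\hat T_r$ in the same way with $\tilde u$ in place of $u$. Put
$$Y_j=\sum_{i\in I_0}A_{ij}u_i\quad(j\notin J_1),\qquad Y_j=\hat T\hat T_r^{-1}\sum_{i\in I_0}A_{ij}\tilde u_i\quad(j\in J_1).$$
Define $X_i$ by exchanging rows and columns, and let $\hat x=\sum_iX_i/\hat m$.

3. For $j\in J_0$ let $D_j=\sum_{i\in I_1}A_{ij}$, and compute
$$U_j=\sum_{\substack{i_1,\dots,i_k\in I_0\\ \text{distinct}}}A_{i_1j}\cdots A_{i_kj}\;u_{i_1}\otimes\dots\otimes u_{i_k},\qquad \hat W=\frac1{\hat m}\sum_{j\in J_0}\frac{U_j}{(1+D_j)^{k-1}} .$$

4. Consider the lists of at most $h$ subspaces, taken from a $1/\hat m$-net, that have $\ell(\hat W,\mathbf E)\le\tau$. Among those of smallest type, choose one of smallest loss.

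5. For each subfamily $\mathcal G$ of this list, let $\hat\rho(\mathcal G)$ count the eigenvalues of $\sum_{E\in\mathcal G}Q(E)$ above $\tau$. Apply the rule of Lemma 3.1 to $\hat\rho$. Each pencil kept is a community $l$. Let $\hat e_l$ be a unit eigenvector for the smallest eigenvalue of its matrix. The face of $E$ consists of the kept pencils that contain $E$.

6. Let $\hat B_c$ have columns $\hat e_l/(\hat x'\hat T^{-1}\hat e_l)$. Minimize $\|Y_j-\hat B_c\beta\|$ over $\beta\ge0$ supported in an estimated face, and set $\hat\gamma_j=\beta/\|\beta\|_1$. If $\beta=0$, take any probability vector.

7. To estimate the row side as well, repeat steps 3–6 with rows and columns exchanged. Output $\hat P=\hat B_r'\hat T^{-1}\hat B_c$.

For fixed $h$, the running time is polynomial in $n$.

## 4 Consistency results

Fix $K_r$, $K_c$, $h$, $\kappa$ and the families of faces. Fix also a compact set $\mathcal P$ of rank-$d$ matrices that satisfy (I1) on the side or sides being estimated. Constants depend on these objects only. Of them, the algorithm is given only $h$.

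**Assumption 4.1.** $P\in\mathcal P$, all expected degrees are at most $\sqrt m/\kappa$, and
$$\frac1m\sum_ia_i\pi_i\pi_i'\succeq\kappa I,\qquad \frac1m\sum_jb_j\gamma_j\gamma_j'\succeq\kappa I .$$

There is no lower bound on individual degrees and no bound on their ratios. For the next assumption, let
$$\phi(x)=\big(e^{-x/3}(x/3)^q/q!\big)_{0\le q<d},\qquad \Phi_r=\frac1m\sum_ia_i\phi(a_i)\pi_i',\qquad \Phi_c=\frac1m\sum_jb_j\phi(b_j)\gamma_j' .$$

**Assumption 4.2.** One of the following holds.

- (E) $m\ge C_0n$ for a sufficiently large constant $C_0$, and the elimination rule is used.
- (D) $m\ge\kappa n$, $\sigma_d(\Phi_rP)\ge\kappa$ and $\sigma_d(\Phi_cP')\ge\kappa$, and the degree rule is used.

Condition (D) says that degrees carry some information about memberships. That such information can remove the detectability threshold is familiar for block models (Decelle et al., 2011). By the Vandermonde determinant, (D) holds if each side consists of $d$ groups with fixed shares, distinct fixed degrees, and linearly independent means of $P'\pi_i$, respectively $P\gamma_j$. These degrees may be arbitrarily small, so the network need not have a giant component.

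The next three lemmas assume 4.1, 4.2, and (I1)–(I3) for the columns.

**Lemma 4.3 (Probes).** *With probability at least $1-Cm^{-1/2}$, all probes have dimension $d$, and $\sigma_d(B_c)$, $\sigma_d(B_r)$ and their analogues for $\tilde u,\tilde v$ are at least $c$.*

In (4), take $\omega_j=b_j^k\,\mathbb E(1+D_j)^{1-k}$, with the expectation conditional on the random split. Put
$$\xi=m^{-1/2}+\|\hat W-W\|_F+\|\hat T-T\|+\|\hat x-B_r\bar\pi\| .$$

**Lemma 4.4 (Moments).** *There is an event $\mathcal B$ of probability at least $1-Cm^{-1/2}$ on which the conclusion of Lemma 4.3 holds, and such that*
$$\mathbb E[\xi^2\,1_{\mathcal B}]\le C/m,\qquad \mathbb E\big[\|Y_j/b_j-y_j\|^2\,1_{\mathcal B}\big]\le C/b_j\quad\text{for all }j .$$

The key step is that an error in the moments causes only a proportional error in the arrangement. This holds although the number and the dimensions of the subspaces are unknown.

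**Lemma 4.5 (Stability).** *There is $\eta_0>0$ such that the following holds on $\mathcal B$. Suppose the type of $\mathbf E$ is at most that of $(V_S)$, and $\ell(W,\mathbf E)\le\eta\le\eta_0$. Then $\mathbf E$ can be indexed by the faces so that $\dim E_S=|S|$ and $\|Q(E_S)-Q(V_S)\|\le C\eta$.*

**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold, and let the columns satisfy (I1)–(I3). There is an event $\mathcal E$ of probability at least $1-Cm^{-1/2}$ on which DiMSA returns $d$, $K_c$ and, after one relabeling, $\mathcal H_c$. With that relabeling, for every $j$,*
$$\mathbb E\big[\|\hat\gamma_j-\gamma_j\|_1\,1_{\mathcal E}\big]\le\frac C{\sqrt{b_j}}+\frac C{b_j\Delta_j^2}.\tag{5}$$
*If the rows also satisfy (I1)–(I3), the same statements hold for them, and*
$$\mathbb E\big[\|\hat P-P\|_F\,1_{\mathcal E}\big]\le\frac C{\sqrt m}.\tag{6}$$

For bounded losses the indicators can be dropped, since the complement of $\mathcal E$ contributes $O(m^{-1/2})$. The result for the columns allows the rows to overlap freely and to have no pure nodes.

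**Corollary 4.7.** *Suppose that any $d$ columns of $P$ are independent. Suppose also that all faces have at most $d/2$ elements, or that $K_c=d$ and no node belongs to every community. Then (I1) holds, and (I2) reduces to its first part, which is necessary in the sense of Proposition 2.2(b). The right side of (5) is $C/\sqrt{b_j}$.*

For comparison, the bound of Qing (2021a) on the degree corrected side contains the factor $(\theta_{\max}/\theta_{\min})^{15.5}\sqrt{\log n}$ and is governed by the smallest degree. The two sets of assumptions are not nested, since DiDCMM lets a node belong to all communities. The next theorem shows the price of allowing this.

For an entrywise positive $P$, put
$$P_t=(1-t)P+t\mathbf 1\mathbf 1',\qquad \chi(P)=\max_{g,g',l,l'}\frac{P_{gl}P_{g'l'}}{P_{gl'}P_{g'l}} .$$
The number $\chi(P)$ is unchanged by relabeling and rescaling, and it is locally Lipschitz in $P$. A lower bound for estimating $\chi$ is therefore also one for estimating $P$, whether normalized by (2) or by a unit diagonal.

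Let $\mu,\nu$ be laws on membership vectors whose means $\bar\pi,\bar\gamma$ satisfy $P'\bar\pi=\mathbf 1$ and $P\bar\gamma=\mathbf 1$. Fix any $\lambda>0$. Write $\mathbb Q(P,\nu)$ for the law of the network with $n_r=n_c=N$, independent $\pi_i\sim\mu$ and $\gamma_j\sim\nu$, and $\Omega_{ij}=\lambda\pi_i'P\gamma_j/N$.

**Theorem 4.8 (Lower bounds).** *Fix a normalized, entrywise positive $P$ of rank $d\ge2$. Then $\chi(P)-\chi(P_t)\ge ct$ for $0\le t\le1$, and the following hold.*

(a) *Consider any parameter (2) with $\Omega_{ij}\le1/2$. Replacing $P$ by $P_t$ with $t=cm^{-1/2}$ preserves the degrees, the memberships and (I1)–(I3). It changes the law of $A$ by at most $1/2$ in total variation. The same bound holds for moving weight $c\min(1,b_j^{-1/2})$ between two entries of $\gamma_j$ that are at least $\kappa$.*

(b) *Let $S$ index $d$ independent columns. There are laws $\nu_0,\nu_1$, each a mixture of $\nu$ with weight at least $2/3$ and a law on memberships supported in $S$, such that*
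$$\mathrm{TV}\big(\mathbb Q(P,\nu_0),\mathbb Q(P_t,\nu_1)\big)\to0\qquad\text{for }t=N^{-C/\log\log N}.$$

(c) *If $K_c=d$, then (b) holds with $t=c(\log\log N/\log N)^2$.*

By Le Cam's two-point method, (a) shows that (6) and the leading term of (5) are optimal. Part (b) shows that allowing one face of size $d$ rules out every polynomial rate. The law $\nu$ is arbitrary and may consist entirely of pure nodes. With $K_r=d$, part (c) applies to DiDCMM.

**Remark 4.9.** The overlap restriction need not be exact. Suppose that the nodes violating the pattern carry a small share $\eta$ of the edges. Deleting them changes $W$ by $O(\eta)$. With $\tau=\hat m^{-1/4}+\sqrt\eta$ and with $\eta$ added to $\xi$, the same proof gives $C(m^{-1/2}+\eta)$ in (6).

## 5 Examples

*Example 1: Equal numbers of communities.* Let $K_r=K_c=d\ge3$, and let every node belong to at most two communities. Conditions (I1) and (I2) hold for every nonsingular $P$ as soon as each community overlaps with two others.

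*Example 2: Rank three and many communities.* Let $d=3$. Let the column faces be the edges of any graph of minimum degree three on $K_c$ vertices. In a partition of $\mathcal H_c(l)$, a block with one edge costs 1 and a larger block costs 2. Hence (I2) holds. For generic $P$, three row communities therefore suffice to recover any fixed number of overlapping column communities. This includes communities whose $p_l$ lies inside the convex hull of the others, which no search for corners can find.

*Example 3: The boundary case.* Let $d=3$. Place five vectors $p_l$ at the vertices of a small, nearly regular pentagon around $\mathbf 1$, with the nodes on its sides. Each $\mathcal H_c(l)$ has a two-block partition of cost $2=d-1$. Extend the sides to form a pentagram. Every node lies between two of its tips, so the tips give a second set of five communities with the same $\Omega$. Thus $d$ cannot be replaced by $d-1$ in (I2).

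## 6 Discussion and conclusion

Two-sided degree heterogeneity and unequal, unknown numbers of communities are compatible with identifiability and with optimal estimation. At bounded degree, the deciding feature is the size of the overlaps. Overlaps smaller than the rank impose polynomial equations on the nodes, and these equations can be estimated by averaging even when no single node can be located. Overlaps as large as the rank impose no such equations, and pure nodes do not compensate.

The analysis has limits. The numbers of communities and the conditioning of $P$ are fixed, and we have not tracked how the constants depend on them. DiMSA uses moments of order $4h$ and a search over a net. It establishes what is attainable in polynomial time, and we have not tested it numerically. A practical version and the smallest possible constant $C_0$ in (E) remain open.

## Appendix A. Proof for identifiability

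### A.1 The normalization

Write $\Omega=XP_0Y'$ with $X=\Theta_r\Pi_r$ and $Y=\Theta_c\Pi_c$. The vectors $\alpha=P_0Y'\mathbf 1$ and $\beta=P_0'X'\mathbf 1$ are positive. The matrices
$$X\operatorname{diag}(\alpha),\qquad Y\operatorname{diag}(\beta),\qquad m\operatorname{diag}(\alpha)^{-1}P_0\operatorname{diag}(\beta)^{-1}$$
are invariant under rescaling, and the first two have row sums $a$ and $b$. Taking them as $\operatorname{diag}(a)\Pi_r$, $\operatorname{diag}(b)\Pi_c$ and $P$ gives (2). A parameter that already satisfies (2) is returned unchanged, which proves uniqueness.

### A.2 Proof of Lemma 3.1

By (I1), $p_l\in L_S$ if and only if $l\in S$. If $K_c=d$, all intersections are coordinate subspaces in the basis $(p_l)$. By (I2), the pencils are then exactly the $d$ families $\mathcal H_c(l)$.

Now let $K_c>d$. By (I1) and (I2), $\rho(\mathcal H_c(l))=d-1$, so the intersection over $\mathcal H_c(l)$ is $\mathbb Rp_l$. No other $L_S$ contains $p_l$, so $\mathcal H_c(l)$ is a pencil. In particular, there are more than $d$ pencils. If $\mathcal H_c(l)$ split, optimal partitions of its two parts would together cost $d-1$, contrary to (I2).

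Conversely, let $\mathcal G$ be a pencil that does not split, and take an optimal partition of it. If this had a block $\mathcal G_1\ne\mathcal G$, subadditivity of codimension would give
$$d-1=\rho(\mathcal G)\le\rho(\mathcal G_1)+\rho(\mathcal G\setminus\mathcal G_1)\le d-1,$$
which is a splitting. So there is one block, and the faces of $\mathcal G$ share exactly one element $l$. By maximality, $\mathcal G=\mathcal H_c(l)$. ∎

### A.3 Proof of Proposition 2.2

(a) Put $N_r=\operatorname{diag}(a)\Pi_r/m$ and $N_c=\operatorname{diag}(b)\Pi_c/m$. Since $\operatorname{rank}\Omega=d$, the map $N_r$ is injective on the column space of $P$. Column $j$ of $\Omega$, divided by $b_j$, equals $N_rP\gamma_j$.

By (I3), the columns belonging to a face $S$ cannot be covered by $h$ proper subspaces of $N_rL_S$. Given two parameters with the same $\Omega$, each subspace $N_rL_S$ of either one is therefore contained in a subspace of the other. Within one family there are no containments, by (I1). So the two families coincide.

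Lemma 3.1 now determines $K_c$, the faces, and the lines through the vectors $N_rp_l$. The identity $\mathbf 1'N_rp_l=1$ fixes their scales, so $N_rP$ is determined.

Suppose $P\gamma_j=P\tilde\gamma$ with $\tilde\gamma$ supported in a face $S$. If $\Delta_j>0$, then $|S\cup\operatorname{supp}\gamma_j|\le d$, and independence gives $\tilde\gamma=\gamma_j$.

If the rows satisfy the conditions too, $N_cP'$ is also determined. Then so is $P=(N_cP')'(\Omega/m)^+(N_rP)$, where $+$ denotes the pseudoinverse.

(b) The intersection over a block contains the columns common to its faces. By subadditivity, $\rho$ is therefore at most the cost of any partition. Hence $\bigcap_{S\ni l}L_S$ has dimension at least two, and it contains some $w\neq0$ with $\bar\pi'w=0$.

Let $P^\varepsilon$ be $P$ with $p_l$ replaced by $p_l+\varepsilon w$. For small $\varepsilon$ this matrix is positive, and its columns in each face $S$ still form a basis of $L_S$. So $P\gamma_j=P^\varepsilon\gamma_j^\varepsilon$, where $\gamma_j^\varepsilon$ is positive on the same face. Multiplying by $\bar\pi'$ shows that $\gamma_j^\varepsilon$ sums to one. Both $\Omega$ and (2) are preserved. If $\gamma_j(l)>0$, different values of $\varepsilon$ give different $\gamma_j^\varepsilon$. ∎

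## Appendix B. Proof of consistency for DiMSA

### B.1 Basic properties

We may assume that $m$ exceeds a large constant, since otherwise the claims hold with an empty event. Either case of Assumption 4.2 gives $m\ge\kappa n$.

*The split.* We have $\sum_ia_i^2/m^2\le1/(\kappa\sqrt m)$. For fixed numbers $|\zeta_i|\le1$, Hoeffding's inequality therefore gives
$$\Big|\frac1m\sum_{i\in I_t}a_i\zeta_i-\frac1{3m}\sum_ia_i\zeta_i\Big|\le m^{-1/8}$$
except with probability $2\exp(-2\kappa m^{1/4})$. The same holds for columns. Apply this to the entries of $\gamma_j$, $\gamma_j\gamma_j'$, $\phi(b_j)\gamma_j'$ and $1\{\operatorname{supp}\gamma_j\subseteq S,\ b_j\ge\kappa^2/2\}\gamma_j^{\otimes k}$, and to their row analogues. We condition from now on on a split for which all these bounds hold. Then:

- (S1) Column $j$ has $b_j(1/3+O(m^{-1/8}))$ expected edges to each $I_t$. The same is true for rows.
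- (S2) The matrices in Assumption 4.1, with the sums restricted to any one group, are at least $\kappa I/4$.
- (S3) The sum in (I3), restricted to $j\in J_0$ with $b_j\ge\kappa^2/2$, is at least $\kappa/7$.

For (S3), note that the nodes of smaller degree contribute at most $n\kappa^2/(2m)\le\kappa/2$ to the full sum.

*The coordinates.* Let $P=U\Lambda V'$ be a compact singular value decomposition. Then $T=(FU\Lambda)\Lambda^{-1}(GV\Lambda)'$. This gives the first identity in (3), and the other two follow from (2). It also gives
$$\sigma_d(T)\ge\sigma_d(B_c)\sigma_d(B_r)/\|P\| .\tag{7}$$

For subspaces, let $\delta(L,E)=\max\{\|Q(E)z\|:z\in L,\ \|z\|=1\}$. This function satisfies the triangle inequality. If $\delta(L,E)<1$, then $\dim L\le\dim E$. For equal dimensions, $\delta(L,E)=\|Q(L)-Q(E)\|$.

The pairs $(F,P)$ with $P\in\mathcal P$, entries of $F$ in $[-1,1]$, and $\sigma_d(FP)\ge c$ form a compact set. On this set $F$ is injective on the column space of $P$, so the $V_S$ have the same intersection dimensions as the $L_S$. Compactness gives the following uniform bounds.

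- (C1) Any $d$ columns of $B_c$ have smallest singular value at least $c$.
- (C2) $\delta(V_S,V_{S'})\ge c$ for distinct faces $S,S'$.
- (C3) $\sum_{S\in\mathcal G}Q(V_S)$ has rank $\rho(\mathcal G)$, and its nonzero eigenvalues are at least $c$.

### B.2 Proof of Lemma 4.3

By symmetry, it suffices to treat $M=A(I_0,J_1)$. Let $\bar M=\mathbb EM$.

*Elimination rule.* Put $\varepsilon=\sqrt{n/m}\le C_0^{-1/2}$. For sign vectors $s,t$, the variable $s'(M-\bar M)t$ has variance at most $m$. Bernstein's inequality and a union bound over at most $2^n$ pairs give
$$\|M-\bar M\|_{\infty\to1}\le3\varepsilon m\tag{8}$$
except with probability $2^ne^{-9n/4}\le e^{-n}$. This probability is $O(m^{-1/2})$, because $m\le n^2$. By (S1) and (8), the block has between $m/10$ and $m/8$ edges. So the stopping threshold is of exact order $\sqrt\varepsilon\,m$.

By (S2), $\sigma_d\big(\Pi_r(I_0,:)'\bar M\,\Pi_c(J_1,:)\big)\ge cm$. Hence, for any $R$ of rank less than $d$, some entry of $\Pi_r(I_0,:)'(\bar M-R)\Pi_c(J_1,:)$ has magnitude at least $cm$. Memberships lie in $[0,1]$, so $\|\bar M-R\|_{\infty\to1}\ge cm$.

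The matrix $M-M_{q-1}$ has rank at most $q-1$. With (8), this gives $z_q\ge cm$ for all $q\le d$ when $C_0$ is large. So the rule does not stop during these steps.

The $z_q$ are the pivots of Gaussian elimination on $H_q=(s_\alpha'Mt_\beta)_{\alpha,\beta\le q}$, so $\det H_q=z_1\cdots z_q$. Define $\bar H_q$ in the same way from $\bar M$. The entries of $\bar H_q/m$ lie in $[-1,1]$ and are within $3\varepsilon$ of those of $H_q/m$. Since $\bar H_{d+1}$ is singular, $|\det(H_{d+1}/m)|\le C\varepsilon$. Thus $z_{d+1}\le C\varepsilon m$, and the rule stops at step $d+1$.

Similarly, $|\det(\bar H_d/m)|\ge c$. As $\bar H_d/m$ equals $FP$ times a matrix with bounded entries, $\sigma_d(FP)\ge c$.

*Degree rule.* First use $d$ indicators. We claim that $\mathbb Eu_i=\phi(a_i)+o(1)$ as $m\to\infty$, uniformly in $i$. If $a_i\le m^{1/16}$, this follows from (S1) and Le Cam's Poisson approximation, whose error is at most $\sum_j\Omega_{ij}^2\le Ca_i^2/\sqrt m$. If $a_i>m^{1/16}$, then $\phi(a_i)=o(1)$, and $\mathbb Eu_i=o(1)$ by Chebyshev's inequality.

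The $u_i$ are independent. Hoeffding's inequality and the choice of the split give $F=\Phi_r/3+o(1)$, except with probability $C\exp(-cm^{1/4})$. Hence $\sigma_d(FP)\ge\kappa/4$.

With any number $q\le h$ of indicators, the probes are independent of $A(I_0,J_0)$. So each entry of $\hat m\hat T$ has conditional variance at most $m$, and also $\operatorname{Var}\hat m\le m$. By Chebyshev's inequality, $\|\hat T-T\|<\tau$ except with probability $Cm^{-1/2}$. The matrix $T$ is singular for $q>d$, and it satisfies (7) for $q=d$. The rule therefore selects $d$. ∎

### B.3 Proof of Lemma 4.4

For the degree rule we compute with $d$ indicators, which agrees with the algorithm on the event of Lemma 4.3. Each family of probes is then a function of its own block.

*Linear statistics.* Consider a linear combination of entries of $A$ whose coefficients lie in $[-1,1]$ and are determined by other entries. Its conditional variance is at most the sum of the corresponding $\Omega_{ij}$. Each of the following has this form, coordinate by coordinate:

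- $\hat m$, $\hat m\hat T$, $\hat m\hat T_r$ and the row analogue of $\hat m\hat T_r$, with variance at most $m$;
- the sum over $I_0$ that appears in $Y_j$, with variance at most $b_j$;
- the corresponding sums in $X_i$, added over $i\in I_1$ or over $i\notin I_1$, with variance at most $m$.

Define $\tilde F$ from $\tilde u$, and put $T_r=\tilde FPG'$. The first identity in (3) gives $TT_r^{-1}\tilde FP=B_c$.

Let $\mathcal B$ be the event that the split is as in B.1, the conclusion of Lemma 4.3 holds, $|\hat m/m-1|\le m^{-1/4}$, and $\hat T$, $\hat T_r$ and the row analogue of $\hat T_r$ are within $m^{-1/4}$ of their targets. By Chebyshev's inequality, $\mathbb P(\mathcal B)\ge1-Cm^{-1/2}$.

On $\mathcal B$, (7) shows that $\hat T\hat T_r^{-1}$ is bounded and lies within $C(\|\hat T-T\|+\|\hat T_r-T_r\|)$ of $TT_r^{-1}$. With the last identity in (3) and $b_j\le m$, this proves the bounds for $\hat T$, $\hat x$ and $Y_j$.

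*The tensor.* Condition on $u$ and put $g_j=(1+D_j)^{1-k}$. The variables $g_j$ and $U_j$, for $j\in J_0$, are mutually independent. By (S1), $b_j/4\le\mathbb ED_j\le b_j$. The Chernoff bound $\mathbb P(D_j\le\mathbb ED_j/2)\le e^{-\mathbb ED_j/8}$ gives
$$\mathbb E(1+D_j)^{-q}\le C_q(1+b_j)^{-q}.$$
This and Jensen's inequality yield
$$b_j^k(1+b_j)^{1-k}\le\omega_j\le Cb_j .\tag{9}$$
In particular, $\|W\|_F\le C$. Changing one edge changes $g_j$ by at most $C(1+D_j)^{-k}$. The Efron–Stein inequality therefore gives $\operatorname{Var}g_j\le Cb_j(1+b_j)^{-2k}$.

Fix one coordinate of the tensors. Two terms of $U_j$ are independent unless their index sets meet. If they meet, their covariance has magnitude at most the product of the $\Omega_{ij}$ over the union of the two sets. Hence
$$\operatorname{Var}U_j\le C\sum_{q=k}^{2k-1}b_j^q\le Cb_j(1+b_j)^{2k-2},\qquad|\mathbb EU_j|\le b_j^k .$$
It follows that
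$$\operatorname{Var}(g_jU_j)=\mathbb Eg_j^2\operatorname{Var}U_j+\operatorname{Var}(g_j)(\mathbb EU_j)^2\le Cb_j .$$

The mean $\mathbb EU_j$ differs from $b_j^ky_j^{\otimes k}$ only by the terms with a repeated index. Since $\Omega_{ij}\le Cb_j/\sqrt m$, those terms total at most
$$\binom k2b_j^{k-2}\sum_i\Omega_{ij}^2\le Cb_j^k/\sqrt m .$$
By (9), $m^{-1}\sum_jg_jU_j$ estimates $W$ with bias $O(m^{-1/2})$ and variance $O(1/m)$. Replacing $m$ by $\hat m$ adds $O(1/m)$ to the mean squared error on $\mathcal B$. ∎

### B.4 Proof of Lemma 4.5

*Step 1: a product bound.* We show that for every face $S$,
$$\prod_{t=1}^q\delta(V_S,E_t)\le C\,\ell(W,\mathbf E).\tag{10}$$
Write $\delta_t=\delta(V_S,E_t)$. We may assume that all $\delta_t>0$. Choose a unit vector $e_t\perp E_t$ whose projection on $V_S$ is $\delta_tf_t$, with $f_t$ a unit vector. For each face $S'\ne S$, use (C2) to choose a unit vector $r_{S'}\perp V_{S'}$ whose projection on $V_S$ has norm at least $c$. Define
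$$\psi(y)=\prod_{t=1}^q(e_t'y)(f_t'y)\;\prod_{S'\ne S}(r_{S'}'y)^2\;(f_1'y)^{2(2h-q-|\mathcal H_c|+1)} .$$
This is a product of $k$ linear forms of norm one, and $Q(E_t)e_t=e_t$. By the Cauchy–Schwarz inequality,
$$\frac1m\sum_{j\in J_0}\omega_j\psi(y_j)\le\ell(W,\mathbf E).$$

The polynomial $\psi$ vanishes on every $V_{S'}$ with $S'\ne S$, so only nodes supported in $S$ contribute. For these nodes $e_t'y_j=\delta_tf_t'y_j$. Thus $\psi(y_j)$ equals $\prod_t\delta_t$ times a product of $2h$ squared linear forms in $\gamma_j$. By (C1), the coefficient vector of each form, restricted to $S$, has norm at least $c$.

All terms of the sum are therefore nonnegative. By (9), $\omega_j\ge cb_j$ whenever $b_j\ge\kappa^2/2$. So (S3) bounds the sum below by $c\prod_t\delta_t$, which proves (10).

*Step 2: matching.* By (10), each face $S$ has an index $t(S)$ with $\delta(V_S,E_{t(S)})\le\eta'$, where $\eta'=(C\eta_0)^{1/h}$. For small $\eta_0$, this implies $\dim E_{t(S)}\ge|S|$. We also have:

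(∗) If $\dim E_{t(S')}=|S'|$, then no other face $S$ has $t(S)=t(S')$.

Indeed, otherwise the triangle inequality would give $\delta(V_S,V_{S'})\le2\eta'$, contrary to (C2).

We show by downward induction on $s$ that $t$ maps the faces of size $s$ bijectively onto the members of $\mathbf E$ of dimension $s$. The members of larger dimension are already matched. By (∗), the faces of size $s$ must therefore map to members of dimension $s$, and they do so injectively. The two types agree in all larger dimensions. By the assumption on the type, $\mathbf E$ has no more members of dimension $s$ than there are faces of size $s$. So the map is bijective.

*Step 3: the linear rate.* Write $E_S=E_{t(S)}$. For $S'\ne S$,
$$\delta(V_S,E_{S'})\ge\delta(V_S,V_{S'})-\eta'\ge c .$$
Thus all factors in (10) but one are bounded below, and $\delta(V_S,E_S)\le C\eta$. ∎

### B.5 Proof of Theorem 4.6

Let $\mathcal E=\mathcal B\cap\{\xi\le c_1m^{-1/4}\}$ for a small constant $c_1$. By Lemma 4.4, $\mathbb P(\mathcal E)\ge1-Cm^{-1/2}$. We argue on $\mathcal E$.

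*The arrangement.* Round $(V_S)$ to the net. The rounded list has empirical loss at most $\xi+C/m\le C\xi<\tau$. So the list chosen in step 4 has type at most the true type, and its loss under $W$ is at most $2\tau$. By Lemma 4.5, the two types are equal.

The chosen list therefore has empirical loss no larger than that of the rounded list. Its loss under $W$ is then at most $C\xi$. A second use of Lemma 4.5 gives $\|Q(E_S)-Q(V_S)\|\le C\xi$.

*The communities.* By (C3) and Weyl's inequality, $\hat\rho=\rho$. Lemma 3.1 shows that step 5 recovers $K_c$ and $\mathcal H_c$, and this fixes the labels.

By (C3) and the Davis–Kahan theorem, $\hat e_l$ is within $C\xi$ of $\pm Fp_l/\|Fp_l\|$. By (3), the denominator in step 6 is within $C\xi$ of $\pm1/\|Fp_l\|$, with the same sign. This number is bounded away from zero. Hence
$$\|\hat B_c-B_c\|\le C\xi .\tag{11}$$
If the rows also satisfy the conditions, add their error terms to $\xi$ and intersect the two events. Then (11) holds for $\hat B_r$ too. Now (3) and (7) give $\|\hat P-P\|_F\le C\xi$, which proves (6).

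*The memberships.* Let $\zeta=\|Y_j/b_j-y_j\|+\xi$, so that $\mathbb E[\zeta^21_{\mathcal E}]\le C/b_j$. Let $\beta$ be the minimizer in step 6 divided by $b_j$, and let $S$ be a face containing its support. Since $b_j\gamma_j$ is feasible, $\|\hat B_c(\beta-\gamma_j)\|\le C\zeta$.

If $|S\cup\operatorname{supp}\gamma_j|\le d$, then (C1) and (11) give
$$\|\hat\gamma_j-\gamma_j\|_1\le2\|\beta-\gamma_j\|_1\le C\zeta .$$
Otherwise, (C1) and (11) give $\|\beta\|\le C(1+\zeta)$, and then $\|B_c(\beta-\gamma_j)\|\le C\zeta$. The map $F$ is bounded below on the column space of $P$, so $\Delta_j\le C\zeta$. By Markov's inequality, this case has probability at most $C/(b_j\Delta_j^2)$. The loss never exceeds 2, and (5) follows. ∎

### B.6 Proof of Corollary 4.7

In both cases, the union of any two faces has at most $d$ elements. Hence $\Delta_j=\infty$, and $\bigcap_{S\in\mathcal G}L_S$ is spanned by the columns common to all faces of $\mathcal G$. So $\rho(\mathcal G)$ equals the one-block cost. Since $\rho(\mathcal G)$ never exceeds the cost of a partition, (I1) holds. If all faces have at most $d/2$ elements, any two blocks cost at least $d$, which gives the second part of (I2). ∎

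## Appendix C. Proof of the lower bounds

*Separation.* Put $R_{gg'}=\max_lP_{gl}/P_{g'l}$. This is at least 1, because $P\bar\gamma=\mathbf 1$. We have $\chi(P)=\max_{g,g'}R_{gg'}R_{g'g}$. The identity
$$\frac{(1-t)x+t}{(1-t)y+t}-1=\frac{(1-t)y}{(1-t)y+t}\Big(\frac xy-1\Big)$$
shows that passing to $P_t$ multiplies each $R_{gg'}-1$ by at most $1-ct$. Hence $\chi(P_t)-1\le(1-ct)(\chi(P)-1)$. Finally, $\chi(P)>1$ because $d\ge2$.

*Part (a).* We have
$$P_t=\big((1-t)I+t\mathbf 1\bar\pi'\big)P=P\big((1-t)I+t\bar\gamma\mathbf 1'\big),$$
and both factors are invertible for $t<1$. So (2) and (I1)–(I3) are preserved. Each $\Omega_{ij}$ changes by at most $Ct\,\Omega_{ij}$. The Kullback–Leibler divergence is thus at most
$$\sum_{i,j}\frac{C^2t^2\Omega_{ij}^2}{\Omega_{ij}(1-\Omega_{ij})}\le Ct^2m .$$
Moving weight $t$ within $\gamma_j$ changes only column $j$. It leaves $b_j$ and the normalization of the column memberships intact, and its divergence is at most $Ct^2b_j$. Pinsker's inequality gives both claims.

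*Parts (b) and (c).* In this proof, let $k=\lceil2\log N/\log\log N\rceil$. Let $\mathbb A$ be the affine space of vectors $y$ in the column space of $P$ with $\bar\pi'y=1$. It has dimension $d-1$ and contains $\mathbf 1$ and every $p_l$. Let $\Sigma$ and $\Sigma_t$ be the convex hulls of the columns of $P$ and $P_t$ indexed by $S$. For polynomials $f$ on $\mathbb A$ of degree at most $k$, define
$$\Psi(f)=\int\big[f(P\gamma)-f(P_t\gamma)\big]\,d\nu(\gamma).$$

We claim that, for the stated values of $t$, there is a compact set $D\subseteq\Sigma\cap\Sigma_t$ with
$$|\Psi(f)|\le\sup_D|f| .\tag{12}$$

For (b), let $D$ be a fixed closed ball in the interior of $\Sigma$. It lies in $\Sigma_t$ for small $t$. Apply Chebyshev's growth bound along the lines through its center, and then Markov's inequality for derivatives. On any fixed bounded set, these bound the gradient of $f$ by $e^{Ck}\sup_D|f|$. Hence $|\Psi(f)|\le te^{Ck}\sup_D|f|$, and $t=e^{-Ck}$ suffices.

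For (c), $\Sigma$ contains $\mathbf 1$ and every $P\gamma$. Take $D=\Sigma_t$ and $t\le1/(4k^2)$. For $y\in\Sigma$, the polynomial $g(s)=f(\mathbf 1+s(y-\mathbf 1))$ is bounded by $\sup_D|f|$ on $[0,1-t]$. Markov's inequality gives $\sup_{[0,1]}|g'|\le2k^2\sup_{[0,1]}|g|$. It follows that $\sup_{[0,1]}|g|\le2\sup_D|f|$, and then that $|g(1)-g(1-t)|\le\sup_D|f|$. This proves (12).

By the Hahn–Banach and Riesz theorems, $\Psi$ is integration against a signed measure $\sigma^+-\sigma^-$ on $D$ with total variation at most 1. Since $\Psi(1)=0$, the two parts have the same mass $\varepsilon\le1/2$. Let $\tilde\sigma^-$ be the image of $\sigma^-$ under barycentric coordinates in $\Sigma$. Let $\tilde\sigma^+$ be the image of $\sigma^+$ under barycentric coordinates in $\Sigma_t$. Set
$$\nu_0=\frac{\nu+\tilde\sigma^-}{1+\varepsilon},\qquad\nu_1=\frac{\nu+\tilde\sigma^+}{1+\varepsilon}.$$
Then $y=P\gamma$ under $\nu_0$ and $y=P_t\gamma$ under $\nu_1$ have the same moments up to degree $k$.

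Condition on the row memberships, which have the same law in both models. The columns of $A$ are then independent. By inclusion–exclusion, a column has neighbor set $I$ with probability
$$\sum_{J\supseteq I}(-1)^{|J\setminus I|}\;\mathbb E\prod_{i\in J}\frac{\lambda\,\pi_i'y}{N}.$$
The terms with $|J|\le k$ agree in the two models. Let $P_{\max}$ be the largest entry of $P$, which also bounds the entries of $P_t$. Summing over $I$ and over the $N$ columns gives
$$\mathrm{TV}\le N\sum_{q>k}\binom Nq2^q\Big(\frac{\lambda P_{\max}}N\Big)^q\le N\sum_{q>k}\frac{(2\lambda P_{\max})^q}{q!}=N^{-1+o(1)} .$$
This proves Theorem 4.8. ∎
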